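# What a Change to an AI Agent Costs to Certify: Matching Bounds for Logs, Reruns, and Snapshots

Claude

*Autonomous unpublished manuscript*

## Abstract

An organization that wants to change a deployed AI agent holds logs of the old system and can pay to rerun the new one from saved states. We determine, up to universal constants, the smallest margin by which a given log and rerun budget can certify the new system's harm probability. We assume independent episodes, an unchanged environment, exact restoration, and free access to both systems' action probabilities. The guarantee is worst-case over how harm arises.

The answer is an explicit formula in likelihood ratios and step costs. It holds for every change, every finite history-dependent dynamics, and every harm level up to 1/2, with constants independent of the horizon. One procedure attains it without being told the dynamics. No adaptive procedure gains more than a constant factor, even if it knows the dynamics and can start from any state.

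We also bound storage for episodes of $T$ equal-cost steps. Given the distribution of monitor scores, $O(\log T)$ snapshots per episode serve all threshold gates at constant overhead, and this order is necessary in the worst case. Arbitrary gates can require order $T$.

## 1 Introduction

Deployed agents change often: a gate is tightened, a prompt is rewritten, or a new model replaces the old one. Whoever approves the change needs a ceiling on the probability that the new system does harm. Logs are already paid for, but they describe the old system. Reruns from saved sandbox states (*snapshots*) describe the new system, but every step has a cost. How much must be spent, and on which steps?

Zhao et al. (2026) pose this as a problem of *evidence design*. They follow each logged episode until the new system would first act differently, and rerun from there when the outcome is still open. For retry gates, which let the agent continue after a refused call, this reproduced the decisions of live tests at lower cost.

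**Current Gaps.** Their budget bounds concern procedures that run whole continuations from the first deviation. They are attained asymptotically, given the harm rates and costs of finitely many strata of episodes. It is not known whether branching, stopping runs early, or restarting elsewhere could do much better.

The first deviation also gives little help with broader changes. In their release experiment, a new model matched the old one on none of 99 episodes, and a gate announced in the prompt violates their no-anticipation assumption. Finally, they leave unsolved the trade-off between snapshot storage and rerun cost.

We address these gaps for independent episodes, known action probabilities, and exact restoration. The key contributions are:

- **The Price of Any Change (Section 3):** One formula gives the best certifiable margin up to universal constants (Theorem 1). It applies separately to each pair of systems and each dynamics, in the worst case over harm mechanisms. It needs no overlap, Markov, or large-sample assumption.
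- **A Procedure That Attains It (Section 3.2):** *Hand-back replay* starts a rerun where the likelihood ratio becomes too large, thins reruns that prove expensive, and returns to the log once the log is again the better source.
- **Gates and Releases (Sections 4.1 and 4.2):** For a gate and a large enough log, a budget proportional to $(\mathbb E\sqrt C)^2$ suffices, where $C$ is the rerun cost, which need not be known in advance. For a release that leaves the log's coverage in the first half of a fixed-length episode, the cost has the order of a live test.
- **Storage Against Cost (Section 4.3):** For fixed-length episodes and a known score distribution, threshold gates need $O(1+\log T/\log\rho)$ snapshots per episode at cost overhead $\rho$. This is tight in the worst case for long episodes, while arbitrary gates can need order $T/\rho$ (Theorem 4).

## 2 Problem Formulation

### 2.1 One Environment and Two Systems

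An *environment* has finitely many states, actions, and observations, and a fixed start state. At each step it receives an action and draws a new state and an observation. A random task is drawn at step 1. The *visible history* is $h_t=(a_1,o_1,\dots,a_t,o_t)$. The state contains $h_t$ and may contain hidden variables.

The visible history determines when an episode ends, which happens after between 1 and $T$ steps. The final state determines a harm label $Y\in\{0,1\}$, which the evaluator then reads.

The logged system $\mu$ and the changed system $\pi$ are arbitrary randomized rules that choose an action from the visible history. Their episode laws are $P$ and $Q$, and the risk of the change is $R=Q(Y=1)$. The likelihood ratio through step $t$ is

$$W_t=\frac{\prod_{s\le t}\pi(a_s\mid h_{s-1})}{\prod_{s\le t}\mu(a_s\mid h_{s-1})},\qquad W_0=1.$$

We set $W_t=0$ if the numerator vanishes, and $W_t=\infty$ if only the denominator does.

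> **Example.** At each of 1,000 steps, the old model picks one of two calls with equal probability. The new model uses probabilities 0.49 and 0.51. Coupled step by step, they agree on a whole episode with probability at most $0.99^{1000}<10^{-4}$. Yet $\mathbb E_QW_T<1.5$, so the reweighted log is almost as good as live data. Now add a retry gate that the old system lacked. After a refusal, $W_t=\infty$ and only reruns help. In general the ratio moves between these extremes, and a rerun's length is unknown when it starts.

### 2.2 Evidence and Its Cost

The log holds $n\ge0$ independent episodes of $\mu$. We assume the following.

**(A1) Invariance.** Both systems face the same environment, which responds to them only through their actions.

**(L) Likelihood access.** At any history it holds, the evaluator can compute $\mu$ and $\pi$, and sample from $\pi$, at no charge.

**(T) Exact restoration.** The start state, the state after every logged step, and every newly generated state can be restored. Executing action $a$ from a state with history $h$ gives a fresh, independent transition at a known cost $c(h,a)\ge0$.

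Write $c_t=c(h_{t-1},a_t)$. Both $c_t$ and $W_t$ are known before step $t$ is executed.

For a gate change, the action is the gate's decision and the agent belongs to the environment, so $c$ can count agent calls. For a release, the action is the model's output, and (L) treats scoring the log as free. We do not assume the absence of anticipation: an agent whose prompt announces a gate is just another $\pi$.

### 2.3 The Margin a Budget Buys

The *visible dynamics* $D(o\mid h,a)$ is the law of the next observation given the visible history and action. Let $\mathcal E(D)$ contain all environments with these dynamics. They differ in their hidden variables and in how harm arises.

Throughout, $q\in[0,1/2]$ is a harm level, $\alpha\in(0,0.1]$ is an error probability, and $L=\log(1/\alpha)$. A *procedure* reads the log, executes finitely many adaptively chosen steps, and then certifies or declines.

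**Definition.** A procedure *achieves margin $\delta$ with budget $b$* if, in every environment of $\mathcal E(D)$:

- when $R\ge q+\delta$, it certifies with probability at most $\alpha$;
- when $R\le q$, it certifies with probability at least $1-\alpha$, at expected cost at most $b$.

Let $\delta^\star$ be the infimum of the achievable margins. The procedures in this infimum may be tailored to $D$.

## 3 Evidence Design for an Arbitrary Change

### 3.1 Open Mass: What Does the Log Leave Unsettled?

For a ratio threshold $x$ and a cost allowance $y$, define

$$C(x)=\sum_t c_t\,\mathbf 1\{W_t>x\},\qquad m(x,y)=\mathbb E_Q\min\{1,\ C(x)/y\}.$$

Thus $C(x)$ is what an episode spends on steps that the log underrepresents by more than a factor $x$. The *open mass* $m(x,y)$ counts an episode fully if this cost exceeds $y$, and proportionally otherwise. For $\zeta>0$ and $b>0$, put

$$\boxed{\;S(\zeta)=\sum_{\substack{z\in\{1,\frac12,\frac14,\dots\}\\ z\ \ge\ \zeta/(q+\zeta)}} z\; m\!\left(\frac{n\zeta z}{L},\ \frac{bz^2}{L}\right),\qquad \Delta=\inf\{\zeta>0:\ S(\zeta)\le\zeta\}.\;}\tag{1}$$

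The sum depends on the environment only through $D$. It is less than 2 and nonincreasing in each of $\zeta$, $n$, and $b$.

Each term describes a way to hide excess harm $\zeta$: raise the harm rate by $z$ on episodes of total mass $\zeta/z$. Detecting this takes about $L/z^2$ samples there. The log supplies them where $W_t\le n\zeta z/L$. Elsewhere reruns must supply them, and each can spend $bz^2/L$.

### 3.2 Hand-Back Replay: When to Rerun?

Fix $\zeta$, and list the scales in (1) as $z_0<\dots<z_J=1$. Then

$$\frac{\zeta}{q+\zeta}\le z_0<\frac{2\zeta}{q+\zeta}.\tag{2}$$

Level $j$ has a weight, a ratio threshold, and an allowance:

$$v_j=\zeta z_j/L,\qquad x_j=nv_j,\qquad y_j=bz_j^2/L.$$

Set also $z_{J+1}=1$ and $v_{J+1}=v_J$. Let $C_t(x)$ be the part of $C(x)$ from steps $1,\dots,t$. The *level* of step $t$ is the lowest one whose allowance has not been exceeded:

$$\ell_t=\min\{j\le J:\ C_t(x_j)\le y_j\},$$

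with $\ell_t=J+1$ if there is none, and $\ell_0=0$. Step $t$ is

- *abandoned* if $\ell_t=J+1$;
- *covered* if $\ell_t\le J$ and $W_t\le x_{\ell_t}$;
- *open* otherwise.

An episode with final level $\ell$ has penalty $\eta=z_\ell\mathbf 1\{\ell\ge1\}$. Its penalized loss is $Z=Y+\eta$ if $\ell\le J$, and $Z=2$ if $\ell=J+1$. The penalty pays for the variance of heavily weighted samples.

**Subroutine Rerun$(h,w)$.** Starting at a stored state with history $h$ and weight $w$, repeat:

1. Draw $a\sim\pi(\cdot\mid h)$ and compute the level $j$ of this step. If the step is covered, return 0.
2. With probability $1-w/v_j$, return 0. Otherwise set $w\leftarrow v_j$.
3. If the step is abandoned, return $2w$.
4. Execute the step and extend $h$. If the episode has ended, return $wZ$.

**Algorithm 1 (hand-back replay).**

1. For each logged episode $i\le n$ and each covered step $s$ in it, set $A_s=(W_s/n)Z$ if the episode ends at $s$, and $A_s=\text{Rerun}(h_s,W_s/n)$ otherwise. Let $X_i=\sum_sA_s$.
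2. Let $N=\lceil1/v_0\rceil$. For $i=n+1,\dots,n+N$, set $X_i=\text{Rerun}(h_0,1/N)$ from the start state.
3. With $\lambda=L/(12\zeta)$, compute the estimate and the harm ceiling

$$\widehat R=\frac1\lambda\sum_i\log(1+\lambda X_i),\qquad U=\frac{\widehat R+12\zeta}{1-z_0/2}.$$

Line 1 of the subroutine is the hand-back. A long rerun climbs to higher levels, where larger ratios are tolerated. When it reaches a covered step, it is dropped, because logged prefixes already represent that history well enough. Each episode of the new system is therefore accounted for once, from its *last* covered step.

### 3.3 The Price: Can Any Procedure Do Better?

**Theorem 1 (Price of a change).** *Assume (A1), (L), and (T). For all $D,\mu,\pi,c$, all $n\ge0$ and $b>0$, all $q\le1/2$, and all $\alpha\le0.1$,*

$$\Delta/192\ \le\ \delta^\star\ \le\ 55\,\Delta .$$

*More precisely, fix $\zeta>0$.*

*(i) In every environment, Algorithm 1 gives $U\ge R$ with probability at least $1-\alpha$. If $S(\zeta)\le\zeta$, its expected cost is at most $b$, and its cost exceeds $8b$ with probability at most $\alpha$. If also $R\le q$, then $U\le R+54\zeta$ with probability at least $1-\alpha$.*

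*(ii) If $S(\zeta)>\zeta$, no procedure achieves margin $\zeta/192$ with budget $b$. This holds even for procedures that know $D$, see all hidden variables, and may execute any action from any state.*

By (i), certifying when $U<q+55\zeta$ achieves margin $55\zeta$ whenever $S(\zeta)\le\zeta$. Since $S$ is nonincreasing, (i) and (ii) give the displayed bounds. Appendices A and B prove the two parts.

The formula also governs estimation. Take $q=1/2$. If $S(\zeta)\le\zeta$, then $|\widehat R-R|\le14\zeta$ with probability at least $1-2\alpha$, for the mean $R$ of any $[0,1]$-valued loss (Appendix A.3). If $S(\zeta)>\zeta$, part (ii) rules out an error below $\zeta/384$ at confidence $1-\alpha$.

**For the deployer.** Declare a ceiling $q^\star$ and a level $q$ at which a good change should pass. Run Algorithm 1 with $\zeta=(q^\star-q)/55$. There is no need to compute $S$, because $U$ is valid either way. Halting at cost $8b$ and reporting $U=1$ keeps it valid.

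## 4 Applying the Formula

Write $n_0=\lceil L(q+\zeta)/\zeta^2\rceil$, the order of the number of episodes in a live test.

### 4.1 Approval Gates: What Do Reruns of Unknown Length Cost?

In a *gate change*, both $\mu$ and $\pi$ are deterministic given the visible history. Let $C$ be an episode's cost from the first deviation onward, with $C=0$ if there is no deviation.

**Corollary 2 (Gates).** *For a gate change with $n\ge n_0$, the sum $S(\zeta)$ does not depend on $n$ and lies within a factor 4 of*

$$\mathbb E_Q\min\Big\{1,\ \sqrt{LC/b},\ \frac{(q+\zeta)LC}{\zeta b}\Big\}.$$

*Moreover, $S(\zeta)\le\zeta$ whenever*

$$b\ \ge\ \frac{L}{\zeta^2}\,\min\Big\{16\big(\mathbb E_Q\sqrt C\big)^2,\ \ 2(q+\zeta)\,\mathbb E_QC\Big\}.\tag{3}$$

The first term has the form of cost-weighted stratified sampling (Neyman, 1934). Here it is reached without strata and without knowing a rerun's cost beforehand.

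Suppose deviations have mass $\bar m>4\zeta$ and each rerun costs 1. The critical budget then has order $L\bar m\min\{\bar m,q+\zeta\}/\zeta^2$. This is the order of the bound of Zhao et al. at the least favorable continuation harm rate. By Theorem 1(ii), branching and other restart points improve it only in the constants of the budget and the margin.

### 4.2 Model Releases and Announced Gates: Do Old Logs Help?

**Corollary 3 (Releases).** *Let every episode have $T$ unit-cost steps, and let $\zeta<1/8$.*

*(i) If $Q\big(\max_tW_t>n\zeta^2/(L(q+\zeta))\big)\le\zeta/2$, then every positive budget achieves margin $55\zeta$.*

*(ii) If $Q\big(\max_{1\le t\le T/2}W_t>2n\zeta/L\big)\ge1/2$, then margin $\zeta/192$ requires $b\ge TL(q+\zeta)/(128\zeta^2)$.*

*With no log at all, $b=2TL(q+\zeta)/\zeta^2$ achieves margin $55\zeta$.*

**For the deployer.** Record action probabilities. A new model may reproduce no logged episode and still fall under (i). Under (ii), a live test is already optimal up to constants.

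### 4.3 Snapshots: How Many Must Be Kept?

Theorem 1 assumes a snapshot after every logged step. We now keep only some, selected before the gate is chosen.

Let every episode have $T\ge2$ unit-cost steps. Step 1 is forced. Each later action passes or refuses the call described by the previous observation, and the logged gate passes everything. The *threshold gate* $\theta$ refuses a call whose monitor score exceeds $\theta$.

A *storage rule* selects snapshots using the log and its own randomness. A procedure may then restore only the start state, the kept snapshots, and states it generates itself. It cannot inspect hidden variables.

For a gate $\kappa$, let $b(\kappa)=\inf\{b>0:S(\zeta)\le\zeta\}$, computed at $n=n_0$. By Theorem 1(ii), no smaller budget achieves margin $\zeta/192$, even with every snapshot and any log size. A storage rule *serves a family with overhead $\rho$* if margin $55\zeta$ is achievable with budget $\rho\,b(\kappa)$ for each gate $\kappa$ in the family.

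**Theorem 4 (Storage against cost).** *There is a universal constant $c_0>0$ such that the following hold for all $\rho\ge2$.*

*(i) Let $\zeta\le1/2$. For every $D$, some rule serves the threshold gates with overhead $\rho$, using $n_0$ logged episodes and at most $n_0(8+\log_\rho T)$ snapshots in expectation. The rule depends on $D$ only through the law of the logged scores.*

*(ii) Let $\zeta\le c_0$. For some $D$, every rule that serves the threshold gates with overhead $\rho$ keeps at least $c_0n_0\lfloor\log T/\log(\rho/c_0)\rfloor$ snapshots in expectation, whatever the log size.*

*(iii) Let $q=1/2$ and $\zeta\le c_0/\rho$. For some $D$ and some family of gates, each refusing one type of call, every rule that serves the family with overhead $\rho$ keeps at least $c_0n_0T/\rho$ snapshots in expectation, whatever the log size.*

Parts (i) and (ii) match up to constants once $T\ge\rho/c_0$. Zhao et al. store a snapshot at each open running maximum of the score. That is the least set of first-deviation snapshots identifying every threshold gate, and it can contain order $T$ per episode. Part (i) reduces this to order $\log T$ at constant overhead. Part (iii) shows that no such reduction exists for arbitrary gates.

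## 5 Related Work

**Evaluation from Logs.** Importance weighting, truncation, and off-policy confidence bounds are classical (Precup et al., 2000; Ionides, 2008; Thomas et al., 2015). Wang et al. (2017) and Ma et al. (2022) give minimax results for one-step problems, with estimators that switch at a ratio threshold. Chatterjee and Diaconis (2018) show that importance sampling typically needs a sample exponential in the relative entropy. Corollary 3(ii) is a related barrier that persists when reruns are allowed.

For history-dependent logs, Jajoo (2026) proves exponential hardness. Wang (2026) finds the exact first-order sample size for certifying improvement from logs alone, which is sharper than our bounds in that setting. None of these results prices new executions.

**Adding New Runs.** The closest work is Zhao et al. (2026). Within their model they obtain sharp asymptotic constants and allow restoration error, and we do neither. Tucker and Joachims (2023) optimize additional logging in contextual bandits, and Wagenmaker and Pacchiano (2023) combine offline and online data in linear MDPs. Balachandran (2026) gives matching label complexities for auditing model updates. Dickmann and Schweizer (2016) and Xiao (2026) allocate rollouts among restart states. Yang and Huang (2026) choose between reusing and refreshing comparisons after a policy update, using empirically calibrated radii.

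**Borrowed Tools.** Random thinning with reweighting is Russian roulette, used in rejection control (Liu et al., 1998) and randomized truncation (Rhee and Glynn, 2015). Keeping one model's prefix and regenerating the rest with another is the idea of speculative decoding (Leviathan et al., 2023). Our level rule follows the logic of online rent-or-buy algorithms (Karlin et al., 1988). The logarithmic estimate is in the style of Catoni (2012) and Sakhi et al. (2024). The lower bounds use the change-of-measure argument of Kaufmann et al. (2016). Logarithmic checkpointing is familiar for deterministic computations (Griewank, 1992).

**What Is New.** To our knowledge, formula (1), the last-covered-step estimator, the lower bound that combines all scales in one pair of environments, and the storage bounds are new. Combining the scales is what avoids a logarithmic gap between the two sides of Theorem 1.

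## 6 Conclusion and Future Directions

With known action probabilities and exact restoration, the margin that logs and reruns can certify is determined, up to constants, by the cost that the new system incurs at large likelihood ratios. Knowing the dynamics or starting from arbitrary states improves only the constants. Natural next questions are the corresponding formulas for inexact restoration and for models whose probabilities must be estimated at a cost.

## Limitations

The constants in Theorem 1 differ by a factor of about $10^4$, so the theorem identifies orders of magnitude and is not a tuned sample-size rule. We report no experiments. The lower bound is worst-case over harm mechanisms, and knowledge of how harm arises can reduce the cost. Scoring the log under a new model is not charged. Algorithm 1 takes $q$ and $\zeta$ as inputs. Each guarantee concerns one change chosen independently of the log. Theorem 4 needs equal-length episodes, and its part (i) treats the score distribution as known.

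## Ethical Considerations

A certificate covers only the declared harm label. It also fails if restored runs differ from deployment, for example because the agent can tell that it is being tested. Reports should state both conditions. Snapshots can contain user data, which is a further reason to keep few of them.

## Guide to the Appendix

Appendices A and B prove Theorem 1(i) and (ii). Appendix C proves the corollaries, and Appendix D proves Theorem 4. We write $S=S(\zeta)$. For a complete episode with final level $\ell$, put

$$g_j=\min\{1,C(x_j)/y_j\},\qquad G=\sum_{j=0}^Jz_jg_j .$$

Then $\mathbb E_QG=S$ and $G<2$. The cost $C_t(x)$ is nondecreasing in $t$ and nonincreasing in $x$. Hence $\ell_t$ never decreases, abandonment is permanent, and $g_j=1$ for $j<\ell$.

## A Proof of Achievability

### A.1 Bounds Along One Episode

**Lemma A.1.** *On every complete episode:*

*(a) $\sum_{t\text{ open}}c_t/v_{\ell_t}\le bG/\zeta$ and $\sum_{t\text{ open}}c_t\le 4b/(3L)$.*

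*(b) $0\le Z\le2$, $\ Y+\eta\le Z\le Y+2G$, and $z_\ell Z\le z_0Y+2\eta$.*

*Proof.* (a) Let $t$ be the last open step of level $j$. Every open step of that level occurs by time $t$ and has ratio above $x_j$. Their total cost is therefore at most $C_t(x_j)\le\min\{y_j,C(x_j)\}=y_jg_j$. Now use $y_j/v_j=bz_j/\zeta$ and $\sum_jy_j\le4b/(3L)$.

(b) If $\ell=0$, then $Z=Y$ and $\eta=0$. If $1\le\ell\le J$, then $\eta=z_\ell=2z_{\ell-1}g_{\ell-1}\le2G$ and $Z=Y+\eta\le2$. If $\ell=J+1$, then $\eta=z_\ell=1$, $Z=2$, and $G\ge1$. The claims follow in each case. ∎

### A.2 Moments of the Estimator

**Lemma A.2.** *The $X_i$ are independent and nonnegative, and*

$$\sum_i\mathbb EX_i=\mathbb E_QZ,\qquad \sum_i\mathbb EX_i^2\le6\,\mathbb E_Q[v_\ell Z],\qquad \mathbb E[\text{total cost}]\le bS/\zeta .$$

*Proof.* Independence follows from (T) and the independence of the logged episodes. The probabilities in Rerun are well defined, because $1/N\le v_0$, a covered step has $W_s/n\le v_{\ell_s}$, and levels never decrease.

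Let $\mathcal F_s$ describe an episode through step $s$, including hidden variables. Let $\tau$ be its last covered step, or 0 if there is none. If $s=0$ or step $s$ is covered, let $I_s$ be the maximal block of consecutive open steps starting at $s+1$. Otherwise let $I_s$ be empty. These blocks partition the open steps. Let $K_s$ be the cost of the rerun launched at logged step $s$. Set $A_s=K_s=0$ if that step is not covered or does not exist.

*One rerun.* Consider a rerun from step $s$ with initial weight $w$. Couple it to a complete continuation under $\pi$ from the same state. Given that continuation, the survival probabilities telescope, so step $t\in I_s$ is executed with probability $w/v_{\ell_t}$. If $\tau=s$, the rerun returns $v_\ell Z$ with probability $w/v_\ell$. In all other cases it returns 0.

If the logged episode ends at a covered step $s$, then instead $A_s=wZ$, where $w\le v_\ell$. In both situations, with $w=W_s/n$ and using $Z\le2$,

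$$\begin{aligned}
\mathbb E[A_s\mid\mathcal F_s]&=w\,\mathbb E_Q[Z\mathbf 1\{\tau=s\}\mid\mathcal F_s],\\
\mathbb E[A_s^2\mid\mathcal F_s]&\le2w\,\mathbb E_Q[v_\ell Z\mathbf 1\{\tau=s\}\mid\mathcal F_s],\\
\mathbb E[K_s\mid\mathcal F_s]&=w\,\mathbb E_Q\Big[\sum_{t\in I_s}c_t/v_{\ell_t}\Bigm|\mathcal F_s\Big].
\end{aligned}\tag{4}$$

The right sides are read as zero when $w=0$. The same formulas hold for a run from the start, with $s=0$ and $w=1/N$.

*Change of measure.* Let $F\ge0$ be $\mathcal F_s$-measurable and vanish unless step $s$ is covered, so that $W_s<\infty$ wherever $F>0$. The environment's factors are the same under $P$ and $Q$. Hence, for $r\le s$,

$$\mathbb E_P[W_sF\mid\mathcal F_r]=W_r\,\mathbb E_Q[F\mid\mathcal F_r].\tag{5}$$

Take $r=0$ and sum (4) over all steps, logged episodes, and runs from the start. This gives the formula for the mean. With Lemma A.1(a), it also gives the cost bound.

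For general $r$, the same summation and the bounds $Z\le2$ and $G<2$ give

$$\mathbb E\Big[\sum_{s>r}A_s\Bigm|\mathcal F_r\Big]\le\frac{2W_r}{n},\qquad
\mathbb E\Big[\sum_{s>r}K_s\Bigm|\mathcal F_r\Big]\le\frac{W_r}{n}\cdot\frac{2b}{\zeta}.\tag{6}$$

*Second moment.* Given $\mathcal F_r$, the variable $A_r$ is independent of $(A_s)_{s>r}$. On $\{\tau=r\}$ we have $W_r/n\le v_{\ell_r}\le v_\ell$. So (4), (5), and (6) yield

$$\mathbb E\Big[A_r\sum_{s>r}A_s\Big]\le\frac2n\,\mathbb E_Q[v_\ell Z\mathbf 1\{\tau=r\}].$$

By (4) and (5), $\mathbb EA_r^2$ obeys the same bound. Thus each logged episode has $\mathbb EX_i^2\le(6/n)\,\mathbb E_Q[v_\ell Z\mathbf 1\{\tau\ge1\}]$. The runs from the start together contribute at most $2\,\mathbb E_Q[v_\ell Z\mathbf 1\{\tau=0\}]$. ∎

### A.3 The Harm Ceiling

Let $V=\sum_i\mathbb EX_i^2$. For $u\ge0$ we have $(1+u)^{-1}\le1-u+u^2$. Independence and Lemma A.2 give

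$$\mathbb Ee^{\lambda\widehat R}\le e^{\lambda\mathbb E_QZ},\qquad
\mathbb Ee^{-\lambda\widehat R}\le e^{-\lambda\mathbb E_QZ+\lambda^2V}.$$

Lemmas A.1(b) and A.2 give $\lambda V\le z_0R/2+\mathbb E_Q\eta$ and $R+\mathbb E_Q\eta\le\mathbb E_QZ\le R+2S$. Since $L/\lambda=12\zeta$, Markov's inequality shows that each of

$$\widehat R\ge(1-z_0/2)R-12\zeta,\qquad \widehat R\le R+2S+12\zeta\tag{7}$$

holds with probability at least $1-\alpha$. The first inequality says that $U\ge R$.

Suppose $S\le\zeta$ and $R\le q$. Then $z_0R\le2\zeta$ by (2), and the second inequality gives

$$U\le\frac{R+26\zeta}{1-z_0/2}=R+\frac{z_0R/2+26\zeta}{1-z_0/2}\le R+54\zeta .$$

The argument used only $0\le Y\le1$. For $q=1/2$, (2) gives $z_0R/2\le2\zeta$ for every $R\le1$. So (7) also proves the estimation claim after Theorem 1.

### A.4 Concentration of the Cost

Let $S\le\zeta$. The expected cost is at most $b$ by Lemma A.2. Put $\beta=L/(5b)$. By Lemma A.1(a), a single rerun has cost $K$ with $\beta K\le4/15$, and hence $e^{\beta K}-1\le\frac54\beta K$.

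In one logged episode, let $\Phi_r=\exp(\beta\sum_{s>r}K_s)$, so that

$$\Phi_r-1=\sum_{s>r}(e^{\beta K_s}-1)\Phi_s .$$

We show by backward induction that $\mathbb E[\Phi_r\mid\mathcal F_r]\le2$ whenever step $r$ is covered. Given $\mathcal F_s$, the variables $K_s$ and $\Phi_s$ are independent, and $K_s=0$ unless step $s$ is covered. The induction hypothesis therefore gives

$$\mathbb E[\Phi_r\mid\mathcal F_r]\le1+\tfrac52\beta\,\mathbb E\Big[\sum_{s>r}K_s\Bigm|\mathcal F_r\Big].\tag{8}$$

At a covered step, $W_r/n\le\zeta/L$. By (6), the right side of (8) is then at most $1+\frac52\beta\cdot2b/L=2$, which completes the induction.

Inequality (8) also holds at $r=0$, and a run from the start satisfies $\mathbb Ee^{\beta K}\le1+\frac52\beta\,\mathbb EK$. Multiplying over the independent episodes and runs gives $\mathbb Ee^{\beta\cdot\text{cost}}\le e^{5\beta b/2}=e^{L/2}$. The cost thus exceeds $8b$ with probability at most $e^{L/2-8L/5}\le\alpha$. This proves Theorem 1(i). ∎

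## B Proof of Necessity

### B.1 The Testing Inequality

Let $\mathrm{kl}$ denote Bernoulli relative entropy. We use the standard bound

$$\mathrm{kl}(u,v)\le\frac{(u-v)^2}{v(1-v)}.\tag{9}$$

Suppose a procedure certifies with probability at least $1-\alpha$ in a safe environment and at most $\alpha$ in an unsafe one. Let $H$ bound the relative entropy, from safe to unsafe, of everything it has seen after $k$ executions, uniformly in $k$. Apply the data-processing inequality to the event of certifying within $k$ executions, and let $k\to\infty$. For $\alpha\le0.1$, this gives

$$H\ \ge\ \mathrm{kl}(1-\alpha,\alpha)\ \ge\ 0.8\,(L-0.106)\ \ge\ 3L/4.\tag{10}$$

By the chain rule, we may take $H$ to be the relative entropy of the initial data plus the expected sum of the relative entropies of the executed transitions. The expectation is in the safe environment.

### B.2 Where to Hide Harm

Call level $j\le J$ *armed* at step $t$ if $W_t>x_j$ and $\ell_{t-1}\le j\le\ell_t$. This depends only on $(h_{t-1},a_t)$. Each armed level $j$ *rings* at step $t$ with probability $\min\{1,c_t/y_j\}$, independently across levels and steps.

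**Lemma B.1.**

*(a) At every step, $\sum_{j\text{ armed}}z_j^2\min\{1,c_t/y_j\}\le4Lc_t/b$.*

*(b) Given a complete visible episode, level $j$ rings at least once with probability at most $g_j$.*

*(c) Let $z^*$ be the largest $z_j$ whose level ever rings, or 0 if none does. Given a complete visible episode, $\mathbb Ez^*\ge G/12$.*

*Proof.* (a) The term for level $j$ equals $(L/b)\min\{y_j,c_t\}$. Levels $\ell_{t-1}$ and $\ell_t$ contribute at most $Lc_t/b$ each.

If $\ell_{t-1}<j<\ell_t$, then $C_{t-1}(x_j)\le y_{\ell_{t-1}}\le y_j/4$, while $C_t(x_j)>y_j$. Hence $y_j<4c_t/3$. These $y_j$ grow by factors of 4, so their sum is below $16c_t/9<2c_t$.

(b) Apply a union bound over the steps with $W_t>x_j$.

(c) Let $k=\max\{\ell-1,0\}$. We claim that $G\le6z_kg_k$, and that the steps where $k$ is armed cost at least $\frac34y_kg_k$ in total.

If $\ell=0$, level 0 is armed whenever $W_t>x_0$, and these steps cost $C(x_0)=y_0g_0$. Also $g_j\le4^{-j}g_0$, so $G\le2z_0g_0$.

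If $\ell\ge1$, then $g_k=1$. For $\ell\le j\le J$ we have $g_j\le y_\ell/y_j=4^{\ell-j}$. The levels up to $k$ thus contribute at most $2z_k$ to $G$, and the others at most $4z_k$.

Still with $\ell\ge1$, let $t_1\ge1$ be the first step with $\ell_{t_1}\ge k$, and $t_2$ the first with $\ell_{t_2}>k$. Level $k$ is armed at every $t\in[t_1,t_2]$ with $W_t>x_k$. We have $C_{t_2}(x_k)>y_k$. We also have $C_{t_1-1}(x_k)\le y_k/4$: this cost is zero if $k=0$, and otherwise $\ell_{t_1-1}\le k-1$. Subtracting proves the claim.

Level $k$ therefore rings with probability at least $1-e^{-3g_k/4}\ge g_k/2$. Hence $\mathbb Ez^*\ge z_kg_k/2\ge G/12$. ∎

### B.3 Two Environments

Suppose $S>\zeta$. Put $p=\zeta/(8S)<1/8$ and $u=q/(q+\zeta)$.

In both environments, observations are drawn from $D$, and levels ring as above, independently of the observations. The hidden state holds the highest level that has rung so far and a bit $\xi$, initially 0. When a step raises that record to level $j$, the bit is redrawn, with mean

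$$pu\ \text{ in the safe environment},\qquad p(u+z_j)\ \text{ in the unsafe one}.$$

At the end of the episode, $Y=\max\{\xi,\xi'\}$, where $\xi'$ is an independent bit with a common mean $r$. Both environments lie in $\mathcal E(D)$.

*Their risks differ.* In the safe environment, Lemma B.1(b) and (2) show that the final bit has mean under $\pi$

$$R_0\le pu\sum_j\mathbb E_Qg_j\le puS/z_0\le q/8 .$$

Choose $r=(q-R_0)/(1-R_0)\le q\le1/2$, so that the safe risk is exactly $q$. The final bit comes from the highest level that rang. By Lemma B.1(c), the unsafe risk exceeds $q$ by

$$(1-r)\,p\,\mathbb E_Qz^*\ \ge\ pS/24\ =\ \zeta/192 .$$

*Each redraw carries little information.* By (2), $1\le u+z_j\le2$. So (9) bounds the relative entropy of a redraw at level $j$ by

$$\frac{p^2z_j^2}{p(1-p)}\le\tfrac87\,pz_j^2 .$$

Nothing else differs between the environments. The next two bounds hold even when all rings and bits are revealed.

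*The log.* Suppose $n\ge1$. An episode has at most one redraw at level $j$. The event that it occurs at step $t$ is $\mathcal F_t$-measurable and implies $W_t>x_j$. Its $P$-probability is therefore at most $1/x_j$ times its $Q$-probability. Summing over $t$ and using Lemma B.1(b), the log has relative entropy at most

$$n\sum_j\frac{\mathbb E_Qg_j}{x_j}\cdot\tfrac87\,pz_j^2=\tfrac87\cdot\frac{pLS}{\zeta}=\frac L7 .$$

For $n=0$ the log contributes nothing.

*The executions.* By Lemma B.1(a), a transition of cost $c$, from any state and under any action, has relative entropy at most $\frac87p\cdot4Lc/b\le4Lc/(7b)$. A procedure with expected cost at most $b$ in the safe environment thus gains at most $4L/7$.

The total is at most $5L/7<3L/4$, which contradicts (10). This proves Theorem 1(ii). ∎

## C Proofs for Gates and Releases

**Lemma C.1.** *For $r\ge0$, let $f(r)=\sum_{j=0}^J\min\{z_j,r^2/z_j\}$. Then $f$ is nondecreasing, and*

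$$\tfrac12\min\{1,\ r,\ r^2/z_0\}\ \le\ f(r)\ \le\ \min\{2,\ 4r,\ 2r^2/z_0\}.$$

*Proof.* The upper bounds are geometric sums. For $4r$, split the sum according to whether $z_j\le r$. For the lower bound, keep one term: $z_J=1$ if $r\ge1$, $z_0$ if $r\le z_0$, and otherwise the scale in $(r/2,r]$. ∎

**Proof of Corollary 2.** Under $Q$, the ratio is 1 before the first deviation and $\infty$ from then on. For $n\ge n_0$, (2) gives $x_0\ge1$. So $C(x_j)=C$ for every $j$, and $G=f(\sqrt{LC/b})$. Both claims follow from Lemma C.1 and (2). ∎

**Proof of Corollary 3.** (i) By (2), $x_0\ge n\zeta^2/(L(q+\zeta))$. We have $G=0$ unless some $W_t>x_0$, and always $G<2$. Hence $S\le\zeta$.

(ii) Under $Q$, the process $1/W_t$ is a nonnegative supermartingale. By Ville's inequality, such a process reaches twice a given bound on its current value with probability at most 1/2. So once $W_t>2x_J$, the ratio stays above $x_J$ with probability at least 1/2. This is immediate if $x_J=0$.

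Thus, with probability at least 1/4, $C(x_j)\ge T/2$ for every $j$. Putting $r^2=LT/(2b)$, we obtain

$$S\ge\tfrac18\min\{1,\ r,\ r^2/z_0\}.$$

If $b<TL(q+\zeta)/(128\zeta^2)$, then $r^2>64\zeta^2/(q+\zeta)$. By (2), $q+\zeta\le1$, and $\zeta<1/8$, all three entries exceed $8\zeta$. Theorem 1(ii) applies.

For the last claim, $C(x_j)\le T$ gives $S\le2LT/(bz_0)$, which is at most $\zeta$ at the stated budget. ∎

## D Proofs for Snapshot Storage

### D.1 Threshold Gates: Upper Bound

Scores take finitely many values, so there are finitely many distinct threshold gates. Let $\sigma_\theta$ be the first step at which gate $\theta$ would refuse, or $T+1$ if there is none. Its rerun cost is $C=T+1-\sigma_\theta$. The law of $\sigma_\theta$ is the same in the log and under every gate $\theta'\ge\theta$. So $b(\theta)$ is determined by the law of the logged scores. By (3),

$$b(\theta)\le b_{\max}:=2TL(q+\zeta)/\zeta^2 .$$

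The sum $S$ is continuous in $b$. It is constant on $0<b\le L$, because $C$ is an integer and all $y_j\le1$ there. Hence either $b(\theta)=0$, or $b(\theta)>L$ and $S\le\zeta$ at $b=b(\theta)$. If $b(\theta)=0$, run Algorithm 1 with $b=L/2$. It abandons at the first refusal and needs neither executions nor snapshots.

**The rule.** Place each remaining gate in group $i\ge0$ if $b_{\max}\rho^{-i-1}<b(\theta)\le b_{\max}\rho^{-i}$. Let $\theta_i$ be the lowest threshold in a nonempty group $i$. In each of the $n_0$ episodes, keep the snapshot just before step $\sigma_{\theta_i}$ whenever $\sigma_{\theta_i}\le T$.

**Its cost.** Take $\theta$ in group $i$, so that $\sigma_{\theta_i}\le\sigma_\theta$. Add a duplicate of each action, which the environment treats like the original. Let $\pi'$ act as gate $\theta$, but use the duplicate at step $\sigma_{\theta_i}$.

Then $\pi'$ has the risk of gate $\theta$ and the sum $S$ of gate $\theta_i$. Algorithm 1 applied to $\pi'$ achieves margin $55\zeta$ with budget $b(\theta_i)\le\rho\,b(\theta)$. It executes only from the kept snapshots. Earlier launches meet a covered step at once, and later ones have weight zero.

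**Its storage.** Let $m_i=P(\sigma_{\theta_i}\le T)$ and $r=\sqrt{L/b(\theta_i)}<1$. Lemma C.1 gives $\zeta\ge\frac12m_i\min\{r,r^2/z_0\}$. Put $u_i=8T\rho^{-i}$. Using $b(\theta_i)\le b_{\max}\rho^{-i}$, (2), and $q+\zeta\le1$,

$$m_i\le2\zeta\max\{1/r,\ z_0/r^2\}\le\max\{\sqrt{u_i},\ u_i\}.$$

Since $m_i\le1$, it follows that $m_i\le\min\{1,\sqrt{u_i}\}$. At most $\log_\rho T+4$ indices have $u_i>1$. The others contribute at most $1/(1-2^{-1/2})<4$ in total. This proves Theorem 4(i). ∎

### D.2 Threshold Gates: Lower Bound

Let $\zeta\le1/220$, and let the score in observation $t$ be $t/T$, whatever the actions. For each $r\in\{1,\dots,T-1\}$, some threshold gate first refuses at step $\sigma=T-r+1$. By (3), it has $b(\theta)\le2rn_0$.

Fix this gate. Let step 1 draw a hidden bit, with mean $q$ in the safe environment and $q+55\zeta$ in the unsafe one. Let $Y$ equal this bit if the first refusal occurs at step $\sigma$, and 0 otherwise. The log is the same in all these environments and for all $\sigma$. So the set of kept positions always has the same law, independent of the bits.

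Each logged episode, and each new execution of step 1, begins a *lineage* with its own bit. A procedure learns that bit only by completing an episode in the lineage with first refusal at $\sigma$. Nothing else it sees depends on the bits.

By (9), $\mathrm{kl}(q,q+55\zeta)\le12100\,\zeta^2/(q+\zeta)$. Also $n_0\le2L(q+\zeta)/\zeta^2$. So (10) forces the procedure to learn at least $c_1n_0$ bits in expectation in the safe environment, where $c_1=1/40000$.

Put $\Lambda=\lceil4\rho/c_1\rceil$, and suppose $\Lambda r\le T$. An episode that reveals a bit must descend from the start state or from a kept snapshot with at least $r$ steps remaining. Call a lineage *cheap* if it has a kept snapshot with between $r$ and $\Lambda r-1$ steps remaining.

Learning the bit of any other lineage costs at least $\Lambda r$, and distinct lineages share no steps. With expected cost at most $2\rho rn_0$, the procedure learns at most $c_1n_0/2$ such bits in expectation. The expected number of cheap lineages is therefore at least $c_1n_0/2$.

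Apply this with $r=\Lambda^i$ for $0\le i<\lfloor\log_\Lambda T\rfloor$. The windows $[r,\Lambda r-1]$ are disjoint, so the expected storage is at least $\frac12c_1n_0\lfloor\log_\Lambda T\rfloor$. Since $\Lambda\le5\rho/c_1$, Theorem 4(ii) follows. ∎

### D.3 Arbitrary Gates: Lower Bound

Put $c_2=1/(8\cdot220^2)$, $\Lambda=\lceil32\rho/c_2\rceil$, and $A=\Lambda T$. Assume $\zeta\le1/(880\Lambda)$. Each step produces an independent uniform symbol in $\{1,\dots,A\}$, the type of the next call. Gate $i$ refuses calls of type $i$. It deviates with probability

$$\bar m=1-(1-1/A)^{T-1}\in[1/(4\Lambda),\ 1/\Lambda].$$

By (3), $b(i)\le16LT/(\Lambda\zeta)^2$.

With each symbol, draw a fresh hidden bit. At the first refusal, the bit from the preceding step is frozen and becomes $Y$. Without a refusal, $Y$ is an independent fair bit.

In the safe environment, all bits are fair. In the unsafe environment for gate $i$, the bits drawn with symbol $i$ have mean $1/2+\varepsilon$, where

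$$\varepsilon=55\zeta/\bar m\le220\Lambda\zeta\le1/4 .$$

The two risks of gate $i$ are $1/2$ and $1/2+55\zeta$.

The log and the kept positions have the same law in both environments. Given the symbols, they are independent of the hidden bits. Let $s_i$ be the expected number of kept snapshots whose latest symbol is $i$.

Reveal the bits of these snapshots, and the bits of all newly executed steps that produce symbol $i$. No other biased bit can affect an observation. Each new step produces symbol $i$ with probability $1/A$. The expected number of revealed bits in the safe environment is therefore at most $s_i+\rho\,b(i)/A$.

By (9), each revealed bit has relative entropy at most $6\varepsilon^2$. So (10) gives

$$s_i+\frac{\rho\,b(i)}{A}\ \ge\ \frac{L}{8\varepsilon^2}\ \ge\ \frac{c_2L}{(\Lambda\zeta)^2}.$$

Summing over $i$,

$$\sum_is_i\ \ge\ (c_2\Lambda-16\rho)\frac{LT}{(\Lambda\zeta)^2}\ \ge\ \frac{c_2LT}{2\Lambda\zeta^2}.$$

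Since $n_0\le2L/\zeta^2$ and $\Lambda\le33\rho/c_2$, Theorem 4(iii) follows for a small enough universal $c_0$. ∎
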